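\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Wsoft}{\mathsf{W}^{\mathrm{soft}}_{p,\lambda,\preceq}}
\newcommand{\bW}{\mathbf{W}_{p,q}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

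\title{Order-Risk Stability from a Single Random Majorant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contraction of random probability measures controls its own order leakage.
The main theorem of Luo and Yang on conditional random ordered transport spaces
(CROTS) has two conclusions, which they prove separately: the iterates of a
contraction converge, and, under an assumed recursion, their leakage is
asymptotically at most $\zeta/(1-a)$. We obtain both from one inequality, which
bounds every tail of the orbit by a geometric factor times a single random
variable. The proof needs no completeness theorem for the lifted space, no weak
compactness, and no subsequences. For risk functionals as defined in CROTS it
does not need the recursion either: the leakage tends to zero geometrically,
almost surely. We also treat risk functionals that may take the value $+\infty$.
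There the recursion is used in one line, and an example shows that it cannot be
dropped.
\end{abstract}

\noindent\textbf{Keywords:} Optimal transport, random probability measures,
conditional risk measures, fixed point theory, automatic continuity.

\section{Introduction}
\label{sec:intro}

An iteration on probability laws raises two questions: whether the laws settle
down, and whether the individual steps respect a prescribed order.
\citet{luo2026crots} study both for an operator $T$ on random probability
measures. They measure convergence by an averaged Wasserstein metric $\bW$. They
measure a step by its \emph{leakage} $L_T$, the conditional risk of a transport
cost that penalizes movement against the order.

Their main theorem, ``Ambient convergence with order-risk control''
\citep[Section~5]{luo2026crots}, concerns an orbit $\mu_n=T^n\mu_0$ of a
$\bW$-contraction with constant $\alpha<1$. It assumes the recursion
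\begin{equation}
\label{eq:recursion}
   L_T(\mu_{n+1})\le aL_T(\mu_n)+\zeta\quad(n\ge0),
   \qquad 0\le a<1,\quad \zeta\in L^0_+(\calH),
\end{equation}
and concludes that $T$ has a unique fixed point $\mu^\star$, with
\begin{equation}
\label{eq:target}
   \bW(\mu_n,\mu^\star)\to0,
   \qquad
   \limsup_{n\to\infty}L_T(\mu_n)\le\frac{\zeta}{1-a}\quad\text{a.s.}
\end{equation}
Our proof of this theorem rests on one observation.
\begin{quote}
\emph{The almost-sure estimate that constructs the fixed point also bounds the
leakage.}
\end{quote}

\paragraph{The proof at a glance.}
Choose $\beta\in(\alpha,1)$. The weighted length of the orbit,
$M=\sum_k\beta^{-k}W_p(\mu_k,\mu_{k+1})$, is a random variable in $L^q$, and
\[
   \boxed{\,W_p(\mu_n,\mu_m)\le\beta^nM\qquad\text{for all }m>n.\,}
\]
Letting $m\to\infty$ gives the fixed point. Taking $m=n+1$ gives the leakage
bound, because the deterministic factor $\beta^n$ passes through any monotone,
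positively homogeneous risk functional.

\paragraph{Guiding example.}
Take the scaling channel of \citet[Section~5]{luo2026crots} and start it at a
random point. On $\R$ with its usual order, let $T$ be the push-forward by
$x\mapsto x/2$, and let $\mu_0=\delta_Z$ with $Z\in L^q_+$. Step $n$ moves all
mass backward by $2^{-n-1}Z$. With penalty $\lambda$ and risk functional
$\rho_{\calH}$, the leakage is
\begin{equation}
\label{eq:example}
   L_T(\mu_n)=(1+\lambda)^{1/p}\,2^{-n-1}\rho_{\calH}(Z^p)^{1/p}.
\end{equation}
Only one random variable is ever passed to $\rho_{\calH}$. For a general
contraction, $M$ takes over the role of $Z$.

\paragraph{How to read the paper.}
Section~\ref{sec:background} reviews earlier work and fixes notation.
Section~\ref{sec:transport} defines the leakage and checks that it is well
defined. The proof of the theorem is in Section~\ref{sec:operators}.
Section~\ref{sec:consequences} discusses when a positive floor can occur and is
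not needed for the proof.

\paragraph{Contribution.}
The first contribution is the simplification. The original argument is already
elementary, but it has three stages: a completeness theorem, a fixed point
theorem, and a recursion theorem. Here one series does the work of all three. The
second contribution is a stronger statement from the same proof. Under the
definitions of CROTS, hypothesis \eqref{eq:recursion} is redundant and
$\zeta/(1-a)$ can be replaced by $0$.

\section{Background and Positioning}
\label{sec:background}

The closest work is \citet{luo2026crots}, which contains the only earlier proof
of \eqref{eq:target} known to us. The definitions below are theirs, as is the
comparison of costs in Lemma~\ref{lem:soft}(a). They also remark that the soft
cost from an iterate to the fixed point vanishes in the limit, but they treat the
conditional risk of the steps as a separate matter. None of their results is
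assumed here. Table~\ref{tab:compare} compares the two proofs.

The techniques are classical. Summing increments is the common step in Banach's
fixed point theorem and in the Riesz--Fischer proof that $L^q$ is complete;
for metric-valued $L^q$ spaces see \citet[Theorem~4.4]{serieys2025}. Geometric
convergence with a random prefactor is familiar from iterated random functions
\citep{diaconis1999}. Dominating a sequence by a weighted series before applying
a monotone map is the standard device behind automatic continuity theorems of
Namioka--Klee type \citep{namioka1957,biagini2009}, and
\citet[Section~5]{nendel2026} uses it for monotone functionals on $L^0$. What we
add is that, along a contracting orbit, one series serves all of these purposes
at once.

\begin{table}[t]
\centering
\caption{The two proofs, task by task. Both use the classical fact (F1).}
\label{tab:compare}
\small
\begin{tabular}{L{0.19\linewidth} L{0.43\linewidth} L{0.28\linewidth}}
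\toprule
Task & \citet{luo2026crots} & This paper\\
\midrule
Measurability of the soft cost & Tightness of couplings, a weak limit, and lower
semicontinuity & A triangle inequality (Lemma~\ref{lem:soft})\\
Fixed point & Completeness of $\calS_{p,q}$ by a summable subsequence and
truncation; then Banach's theorem & $m\to\infty$ in \eqref{eq:key}\\
Leakage & Iteration of the extra hypothesis \eqref{eq:recursion}; upper limit at
most $\zeta/(1-a)$ & $m=n+1$ in \eqref{eq:key}; limit $0$\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Standing assumptions]
\label{ass:standing}
The metric space $(\calX,d)$ is complete and separable, and $\preceq$ is a
partial order on $\calX$ with closed graph $G_{\preceq}\subseteq\calX^2$. We fix
$p,q\in[1,\infty)$, $\lambda\in[0,\infty)$, a point $x_0\in\calX$, a probability
space $(\Omega,\calF,\Prob)$, and a sigma-field $\calH\subseteq\calF$. We write
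$\kappa=(1+\lambda)^{1/p}$.
\end{assumption}

Let $\calP_p(\calX)$ consist of the Borel probability measures with finite $p$th
moment. For $\sigma,\tau\in\calP_p(\calX)$, let $\Pi(\sigma,\tau)$ be their set
of couplings, and let
$W_p(\sigma,\tau)^p=\inf_{\pi\in\Pi(\sigma,\tau)}\int d^p\dd\pi$. Beyond basic
measure theory we use two textbook facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item $(\calP_p(\calX),W_p)$ is a complete separable metric space
\citep[Theorem~6.18]{villani2009}. The form of completeness that we need is
reproved in Appendix~\ref{app:limit}.
\item (Gluing.) For any finite or infinite sequence of couplings
$\pi_k\in\Pi(\sigma_k,\sigma_{k+1})$, there are random variables $X_k$ on a
common probability space such that $(X_k,X_{k+1})$ has law $\pi_k$ for every $k$
\citep[Lemmas~5.3.2 and~5.3.4]{ambrosio2008}.
\end{enumerate}

A random probability measure is a Borel measurable map
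$\mu:\Omega\to(\calP_p(\calX),W_p)$, taken up to almost-sure equality. For two
such maps, $W_p(\mu,\nu)$ denotes the random variable
$\omega\mapsto W_p(\mu(\omega),\nu(\omega))$. The lifted space and its metric are
\[
   \calS_{p,q}=\{\mu: W_p(\mu,\delta_{x_0})\in L^q\},
   \qquad
   \bW(\mu,\nu)=\|W_p(\mu,\nu)\|_q .
\]
As usual, $L^0_+(\calF)$ and $L^0_+(\calH)$ consist of the nonnegative, almost
surely finite random variables measurable for the indicated sigma-field.
Inequalities between random variables are meant almost surely.

\section{Soft Ordered Transport and Conditional Risk}
\label{sec:transport}

This section builds the leakage from its deterministic ingredient.

\begin{definition}[Soft ordered transport]
Give $\calX^2$ the metric $d(x,x')+d(y,y')$, and let $\eta_{\preceq}(x,y)$ be the
distance from $(x,y)$ to $G_{\preceq}$. For $\sigma,\tau\in\calP_p(\calX)$ put
\[
   c_\lambda=d^p+\lambda\eta_{\preceq}^p,
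   \qquad
   \Wsoft(\sigma,\tau)^p=\inf_{\pi\in\Pi(\sigma,\tau)}\int c_\lambda\dd\pi .
\]
\end{definition}

On $\R$ with its usual order, $\eta_{\preceq}(x,y)=(x-y)_+$.

\begin{lemma}[Comparison and continuity]
\label{lem:soft}
For all $\sigma,\tau,\sigma',\tau'\in\calP_p(\calX)$,
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\Wsoft(\sigma,\tau)\le\kappa W_p(\sigma,\tau)$;
\item $|\Wsoft(\sigma',\tau')-\Wsoft(\sigma,\tau)|
       \le\kappa W_p(\sigma',\sigma)+\kappa W_p(\tau,\tau')$.
\end{enumerate}
\end{lemma}

Part (a) is the only property of the order that enters the stability estimate.
Part (b) serves only to ensure, with the separability in (F1), that
$\Wsoft(\mu,\nu)$ is measurable when $\mu$ and $\nu$ are random.

\begin{proof}
Reflexivity puts $(x,x)$ in $G_{\preceq}$, so $\eta_{\preceq}\le d$ and
$c_\lambda\le\kappa^pd^p$. This proves (a). For (b), both $d$ and
$\eta_{\preceq}$ are $1$-Lipschitz on $\calX^2$. Hence $g=c_\lambda^{1/p}$, the
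$\ell^p$ norm of the pair $(d,\lambda^{1/p}\eta_{\preceq})$, is
$\kappa$-Lipschitz. Glue arbitrary couplings of $(\sigma',\sigma)$,
$(\sigma,\tau)$ and $(\tau,\tau')$ into a random vector $(X',X,Y,Y')$. Then
\[
   \Wsoft(\sigma',\tau')\le\|g(X',Y')\|_p
   \le\|g(X,Y)\|_p+\kappa\|d(X',X)\|_p+\kappa\|d(Y,Y')\|_p .
\]
Take the infimum over the three couplings, and then exchange the roles of
$(\sigma,\tau)$ and $(\sigma',\tau')$.
\end{proof}

\begin{definition}[Risk functional and leakage]
\label{def:risk}
A \emph{risk functional} is a monotone map
$\rho_{\calH}:L^0_+(\calF)\to L^0_+(\calH)$ with
$\rho_{\calH}(tZ)=t\rho_{\calH}(Z)$ for all real $t>0$. An \emph{extended} risk
functional has the same two properties, but its values are $\calH$-measurable
random variables in $[0,\infty]$. In either case, the leakage of
$T:\calS_{p,q}\to\calS_{p,q}$ at $\mu$ is
\[
   L_T(\mu)=\rho_{\calH}\big(\Wsoft(\mu,T\mu)^p\big)^{1/p}.
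\]
\end{definition}

Every conditional risk functional in the sense of
\citet[Section~4]{luo2026crots} is a risk functional in this sense; their further
axioms will not be needed. Some of their examples, such as conditional
expectation and conditional essential supremum, are in general finite only on
part of $L^0_+(\calF)$. We include extended functionals so that these examples
are covered as well.

\section{Operators and Stability}
\label{sec:operators}

We first prove the estimate and then read off the theorem of Luo and Yang.

\begin{theorem}[One majorant for convergence and leakage]
\label{thm:main}
Under Assumption~\ref{ass:standing}, let $\rho_{\calH}$ be a risk functional,
possibly extended. Let $0\le\alpha<\beta<1$, and let
$T:\calS_{p,q}\to\calS_{p,q}$ satisfy $\bW(T\mu,T\nu)\le\alpha\bW(\mu,\nu)$ for
all $\mu,\nu$. Then $T$ has a unique fixed point $\mu^\star$. For every orbit
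$\mu_n=T^n\mu_0$ there is $M\in L^q_+$ such that, for all $n\ge0$,
\begin{equation}
\label{eq:bounds}
   W_p(\mu_n,\mu^\star)\le\beta^nM,
   \qquad
   L_T(\mu_n)\le\kappa\beta^n\rho_{\calH}(M^p)^{1/p}.
\end{equation}
In particular, $\bW(\mu_n,\mu^\star)\to0$.
\end{theorem}

The operator contracts only in the averaged metric, and $\rho_{\calH}$ is not
assumed to be continuous. The majorant connects the two by turning bounds on
averages into almost-sure bounds, to which monotonicity applies.

\begin{proof}
Put
\[
   M=\sum_{k\ge0}\beta^{-k}W_p(\mu_k,\mu_{k+1}).
\]
By contraction, the $k$th term has $L^q$ norm at most
$(\alpha/\beta)^k\bW(\mu_0,\mu_1)$. So $M\in L^q$, by Minkowski's inequality and
monotone convergence. For $m>n$ the triangle inequality gives
\begin{equation}
\label{eq:key}
   W_p(\mu_n,\mu_m)\le\sum_{k\ge n}W_p(\mu_k,\mu_{k+1})\le\beta^nM .
\end{equation}

\emph{Take $m=n+1$.} By Lemma~\ref{lem:soft}(a),
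$\Wsoft(\mu_n,T\mu_n)^p\le(\kappa\beta^n)^pM^p$. Applying $\rho_{\calH}$ and
taking $p$th roots gives the second bound in \eqref{eq:bounds}.

\emph{Let $m\to\infty$.} Wherever $M(\omega)<\infty$, the sequence
$\mu_m(\omega)$ is Cauchy by \eqref{eq:key}, so it has a limit
$\mu^\star(\omega)$ by (F1). Set $\mu^\star=\delta_{x_0}$ on the null set
$\{M=\infty\}$. Pointwise limits of measurable maps into a metric space are
measurable, so $\mu^\star$ is a random probability measure, and \eqref{eq:key}
becomes the first bound in \eqref{eq:bounds}. Taking $L^q$ norms shows that
$\mu^\star\in\calS_{p,q}$ and $\bW(\mu_n,\mu^\star)\to0$. Since $T$ is
continuous, $T\mu^\star=\lim_n\mu_{n+1}=\mu^\star$. Any fixed point $\nu$
satisfies $\bW(\nu,\mu^\star)\le\alpha\bW(\nu,\mu^\star)$, and so equals
$\mu^\star$.
\end{proof}

\begin{corollary}[The stability theorem of Luo and Yang]
\label{cor:LY}
In the setting of Theorem~\ref{thm:main}, the following hold.
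\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\rho_{\calH}$ takes values in $L^0_+(\calH)$, as in the definition of
CROTS, then $L_T(\mu_n)\to0$ almost surely. Hence \eqref{eq:target} holds for
every $a\in[0,1)$ and $\zeta\in L^0_+(\calH)$, whether or not
\eqref{eq:recursion} does.
\item If $\rho_{\calH}$ is extended, \eqref{eq:recursion} holds, and
$\inf_nL_T(\mu_n)<\infty$ almost surely, then \eqref{eq:target} holds. In
particular, $L_T(\mu_n)\to0$ almost surely when $\zeta=0$.
\end{enumerate}
\end{corollary}

Part (a) contains the theorem as it is stated in \citet{luo2026crots}. Part (b)
covers the looser reading in which $\rho_{\calH}$ need only be finite along the
orbit; its one-line proof is their iteration of \eqref{eq:recursion}. The
finiteness condition in (b) loses nothing, since \eqref{eq:target} implies it.

\begin{proof}
Convergence in $\bW$ is part of Theorem~\ref{thm:main}. In (a),
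$M^p\in L^0_+(\calF)$, so $\rho_{\calH}(M^p)$ is almost surely finite and
\eqref{eq:bounds} gives $L_T(\mu_n)\to0\le\zeta/(1-a)$. In (b), for almost every
$\omega$ the numbers $r_n=L_T(\mu_n)-\zeta/(1-a)$ are finite from some index $N$
on and satisfy $r_{n+1}\le ar_n$ there, so $r_n\le a^{n-N}r_N\to0$.
\end{proof}

\section{Consequences for Order-Risk Floors}
\label{sec:consequences}

Luo and Yang interpret their theorem as showing that convergence and
admissibility have different causes. Theorem~\ref{thm:main} limits the cases in
which the soft leakage can exhibit such a difference.

\paragraph{When the floor is zero.}
Suppose that $\rho_{\calH}(Z^p)$ is almost surely finite for every $Z\in L^q_+$.
Then \eqref{eq:bounds} shows that the leakage decays geometrically along every
orbit of every contraction. When $q\ge p$, this applies to conditional
expectation. It then also applies to conditional average value-at-risk at any
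level $u<1$, which is at most $(1-u)^{-1}\E[\,\cdot\mid\calH]$ on nonnegative
variables. On the real line the condition is necessary as well: if
$\rho_{\calH}(Z^p)=\infty$ on some event, then by \eqref{eq:example} every step
of the guiding example has infinite leakage on that event.

\paragraph{When the floor is positive.}
An extended functional can also produce a floor that is finite and nonzero.

\begin{proposition}[A contraction that attains the floor]
\label{prop:floor}
There are an extended risk functional, a contraction $T$, and an orbit with
$L_T(\mu_n)=\kappa$ for all $n$.
\end{proposition}

For any $a\in[0,1)$ and $\zeta=(1-a)\kappa$, this orbit gives equality both in
\eqref{eq:recursion} and in the leakage bound of \eqref{eq:target}. Thus
Corollary~\ref{cor:LY}(b) is sharp, and it would be false without the recursion.

\begin{proof}
Let $\calX=\R$ with its usual order, and let $\Omega=\{0,1,2,\dots\}$ with
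$\Prob\{k\}=2^{-k-1}$. Take $\calH$ trivial and $\rho_{\calH}(Z)=\sup_kZ(k)$.
Define $(T\mu)(0)=\delta_0$ and $(T\mu)(k+1)=\mu(k)$. Then $T$ maps
$\calS_{p,q}$ to itself, and $\bW(T\mu,T\nu)=2^{-1/q}\bW(\mu,\nu)$. Let $\mu_n$
equal $\delta_1$ at $\omega=n$ and $\delta_0$ elsewhere, so that
$\mu_{n+1}=T\mu_n$. The variable $\Wsoft(\mu_n,\mu_{n+1})^p$ equals $1+\lambda$
at $n$, equals $1$ at $n+1$, and vanishes elsewhere. Its supremum is $\kappa^p$.
\end{proof}

\paragraph{What vanishing leakage means.}
The soft leakage tends to zero because the steps become short, whatever their
direction. In the guiding example, every step runs against the order on the event
$\{Z>0\}$. A zero floor therefore does not certify that any individual step is
admissible.

\section{Conclusion}
\label{sec:conclusion}

The stability theorem of CROTS follows from the integrability of one weighted
orbit length. Its two conclusions are the cases $m\to\infty$ and $m=n+1$ of
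inequality \eqref{eq:key}. For a contraction, the leakage recursion affects the
limit only when the risk functional can be infinite on the $p$th power of an
$L^q$ variable.

\appendix

\section{Proof Details for the Wasserstein Limit}
\label{app:limit}

Theorem~\ref{thm:main} uses the completeness in (F1) only for the sequences
$\sigma_k=\mu_k(\omega)$, which satisfy
$\sum_kW_p(\sigma_k,\sigma_{k+1})\le M(\omega)<\infty$. We recall why such a
sequence converges, following \citet[Proposition~7.1.5]{ambrosio2008}.

By (F2) there are random variables $X_k$ with laws $\sigma_k$ and
$\|d(X_k,X_{k+1})\|_p\le W_p(\sigma_k,\sigma_{k+1})+2^{-k}$. The tails
$R_n=\sum_{k\ge n}d(X_k,X_{k+1})$ then lie in $L^p$, and $\|R_n\|_p\to0$. Since
$R_0$ is almost surely finite and $\calX$ is complete, $X_k$ converges almost
surely to some $X$, with $d(X_n,X)\le R_n$. The law $\sigma$ of $X$ therefore
lies in $\calP_p(\calX)$, and $W_p(\sigma_n,\sigma)\le\|R_n\|_p\to0$.

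\begin{thebibliography}{9}

\bibitem[Ambrosio et~al.(2008)]{ambrosio2008}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
\newblock \emph{Gradient Flows in Metric Spaces and in the Space of Probability
Measures}.
\newblock Birkh\"auser, second edition, 2008.

\bibitem[Biagini and Frittelli(2009)]{biagini2009}
S.~Biagini and M.~Frittelli.
\newblock On the extension of the Namioka--Klee theorem and on the Fatou property
for risk measures.
\newblock In \emph{Optimality and Risk: Modern Trends in Mathematical Finance},
pages 1--28. Springer, 2009.

\bibitem[Diaconis and Freedman(1999)]{diaconis1999}
P.~Diaconis and D.~Freedman.
\newblock Iterated random functions.
\newblock \emph{SIAM Review}, 41(1):45--76, 1999.

\bibitem[Luo and Yang(2026)]{luo2026crots}
L.~Luo and J.~Yang.
\newblock Conditional random ordered transport spaces.
\newblock arXiv:2606.08113, 2026.

\bibitem[Namioka(1957)]{namioka1957}
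I.~Namioka.
\newblock Partially ordered linear topological spaces.
\newblock \emph{Memoirs of the American Mathematical Society}, 24, 1957.

\bibitem[Nendel(2026)]{nendel2026}
M.~Nendel.
\newblock Asymptotic behaviour of unexpected losses and risk ratios for
co-monotonic alternatives.
\newblock arXiv:2605.18049, 2026.

\bibitem[S\'erieys and Trouv\'e(2025)]{serieys2025}
G.~S\'erieys and A.~Trouv\'e.
\newblock Nonlinear Lebesgue spaces: Dense subspaces, completeness and
separability.
\newblock arXiv:2512.19208, 2025.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\newblock \emph{Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
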